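\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Aut}{{\rm Aut}}
\newcommand{\rk}{{\rm rk}\,}
\newcommand{\tr}{{\rm tr}}
\newcomm{}{}
\newcommand{\ot}{\otimes}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\lra}{\longrightarrow}
\newcommand{\sse}{\subseteq}
\newcommand{\fe}{\varphi}
\newcommand{\mC}{{\mathbb C}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cT}{{\mathcal T}}

\begin{document}

\begin{center} \large On the rank of rectangular matrix multiplication \\
and automorphisms of shortest algorithms
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}
Let $2\leq m\leq n\leq p$. We prove that the complex rank of the matrix multiplication tensor
$\la m,n,p\ra$ exceeds the trivial bound $np$ by at least
$\frac1{60}\min\{p\sqrt{mn},\ m^{4/3}(np)^{2/3}\}$. For $m\geq3$ this holds over every field.
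In particular, a complex bilinear algorithm for the product of an $n\times m$ and an $m\times n$
matrix needs at least $n^2+\frac1{60}m^{1/2}n^{3/2}$ multiplications if
$\max(2,n^{1/5})\leq m\leq n$. We also prove a dichotomy for shortest complex algorithms of every
format with $m,n,p\geq2$. Either the algorithm is a union of two algorithms of smaller formats and its
automorphism group is infinite, or this group embeds in $S_l\times S_3$, where $l$ is the length.
\end{abstract}

\paragraph{1. Introduction. Basic definitions and the results.}
Write $M_{mn}$ for the space of $m\times n$ matrices. The ground field is $\mC$ unless stated
otherwise. Matrix multiplication is described by the tensor
$$ \la m,n,p\ra=\sum_{i,j,k} e_{ij}\ot e_{jk}\ot e_{ki}\in M_{mn}\ot M_{np}\ot M_{pm}\,. $$
A {\em decomposition} (or a bilinear algorithm) of length $l$ is a multiset
$\cP=\{x_i\ot y_i\ot z_i\mid i=1,\ldots,l\}$ with this sum. The least possible $l$ is the
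{\em rank} $\rk\la m,n,p\ra$, and decompositions of that length are called {\em shortest}.
The rank is symmetric in $m,n,p$.

Burichenko \cite{Bur} proved that the automorphism group of a decomposition of $\la3,3,3\ra$
of length $l\leq22$ embeds in $S_l\times S_3$. His argument has two steps. A symmetry that fixes
all terms cuts the tensor into rectangular blocks, and known estimates show that these blocks cost
too much. For general formats neither step is available. The first uses a special case of the direct
sum conjecture. For the second, one needs to know by how much the rank of a rectangular product
exceeds the trivial bound. We treat both questions, and the second is our main subject.

Let $m\leq n\leq p$. Then $\rk\la m,n,p\ra\geq np$, and we call $\rk\la m,n,p\ra-np$ the
{\em excess}. It can be small. Brockett and Dobkin \cite{BD} showed that
$\rk\la2,n,n\ra=n^2+o(n^2)$, and Coppersmith \cite{Cop} showed that
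$\rk\la m,n,n\ra=O(n^2\log^2n)$ for $m\leq n^{0.172}$.

In all published lower estimates over $\mC$ that we know of, the excess obtained is $O(mp)$,
that is, linear in the dimensions of the two smaller matrix spaces. This applies to the estimates
of Bl\"aser \cite{Bl1}, \cite{Bl2}, to those based on Koszul flattenings \cite{LO}, \cite{Lan},
and to the recent ones for $m=2$ \cite{Yang}, \cite{TPSR}. It also applies to border apolarity, which
gives, for instance, $n^2+1.32n+1$ for the border rank of $\la2,n,n\ra$, $n\geq25$ \cite{CHL}.
Our main result gives a polynomially larger excess for a wide range of formats.
\smallskip

\noindent{\bf Theorem 1.} {\em Let $2\leq m\leq n\leq p$. Then, over $\mC$,
$$ \rk\la m,n,p\ra\ \geq\ np+\frac1{60}\min\bigl\{\,p\sqrt{mn}\,,\ m^{4/3}(np)^{2/3}\bigr\}\,. $$
If $m\geq3$, the same is true over an arbitrary field.}
\smallskip

The minimum is attained at the first expression when $p^2\leq m^5n$. In this range the estimate
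reads $\rk\la m,n,p\ra\geq np\,(1+\frac1{60}\sqrt{m/n}\,)$. For $p=n$ we obtain the following.
\smallskip

\noindent{\bf Corollary 2.} {\em Let $2\leq m\leq n$. Over $\mC$, and over any field if $m\geq3$,
$$ \rk\la m,n,n\ra-n^2\ \geq\
\begin{cases} \frac1{60}\,m^{1/2}n^{3/2} & \text{if } m\geq n^{1/5},\\[2pt]
\frac1{60}\,(mn)^{4/3} & \text{if } m\leq n^{1/5}. \end{cases} $$}

For example, the known order of the excess rises from $n$ to $n^{4/3}$ when $m=2$, from $n^{6/5}$
to $n^{8/5}$ when $m=n^{1/5}$, and from $n^{3/2}$ to $n^{7/4}$ when $m=n^{1/2}$.
Theorem 1 gives nothing new for $m=n=p$, and the proof does not apply to border rank. We do not know
whether the estimate $m^{1/2}n^{3/2}$ remains true, up to a constant, for $m<n^{1/5}$.

Now we turn to automorphisms. Let $m,n,p\geq2$ be in any order. The group $\Aut(\cP)$ consists
of those transformations of $M_{mn}\ot M_{np}\ot M_{pm}$ that preserve $\cP$ and are composed of
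isomorphisms between the factors and a permutation of the factors. Recording the permutations
of the terms and of the factors, we get, for a shortest $\cP$, a homomorphism
$\Aut(\cP)\lra S_l\times S_3$. By \cite{deGroote}, \cite{BurIso}, an automorphism that does not
permute the factors has the form
$$ T(a,b,c)\colon x\ot y\ot z\mapsto axb^{-1}\ot byc^{-1}\ot cza^{-1}\,. $$

We say that $\cP$ {\em splits along $m$} if there are nonzero idempotent $m\times m$ matrices
$e_1,e_2$ with $e_1+e_2=E$ (the identity matrix) such that each term $x\ot y\ot z$ satisfies
$e_ix=x$ and $ze_i=z$ for $i=1$ or $i=2$. This means that, in suitable bases, $\cP$ is the union of
decompositions of $\la m_1,n,p\ra$ and $\la m_2,n,p\ra$, where $m_1+m_2=m$. Splitting along $n$
and along $p$ is defined cyclically. We say that $\cP$ {\em splits} if it splits in one of these
three ways.
\smallskip

\noindent{\bf Theorem 3.} {\em Let $m,n,p\geq2$, and let $\cP$ be a shortest decomposition of
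$\la m,n,p\ra$ over $\mC$, of length $l$. If $\cP$ splits, then $\Aut(\cP)$ is infinite.
Otherwise the homomorphism $\Aut(\cP)\lra S_l\times S_3$ is injective.}
\smallskip

Theorem 1 is proved for $m\geq3$ in Sections 2--4. We regard an algorithm as a pair of subspaces
of a commutative algebra and estimate the dimensions of their products. We use Petridis's
proof \cite{Pet} of the Pl\"unnecke inequalities, which Lecouvey \cite{Lec} carried over to linear
spaces. What we add is a relative form of this argument, applied to the successive quotients of
two opposite flags. Each flag saves a factor of order $m$.

The case $m=2$ is treated in Section 5 by Hermitian geometry, with a normalization of
Kempf--Ness type \cite{KN}. The idea of scaling first and then counting by traces comes from the
rank bounds for design matrices \cite{BDWY}. Frick and Superdock \cite{FS} applied such bounds
to an analogous problem on presentations of ${\mathbb Z}^n$. Theorem 3 is proved in Section 6,
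independently of the rest.

\paragraph{2. Algorithms and products of subspaces.}
From here to the end of Section 5 we put
$$ d=\frac1{60}\min\bigl\{\,p\sqrt{mn}\,,\ m^{4/3}(np)^{2/3}\bigr\} $$
and assume, contrary to Theorem 1, that there is a decomposition of length $l\leq np+d$ over
a field $K$. After extending $K$ we may suppose it infinite. Since $m\leq n$, we have
$$ d\leq\frac{np}{60}\,,\qquad \frac{d^2}{mp}\leq\frac{np}{60^2}\,,\qquad
\frac{d^3}{m^4np}\leq\frac{np}{60^3}\,. \eqno(1)$$

Let $R=K^l$, with coordinatewise multiplication. For subspaces $X,Y\sse R$ we denote by $XY$ the
span of all products $xy$, $x\in X$, $y\in Y$. This operation is commutative and associative, and it
distributes over sums. A decomposition of $\la p,m,n\ra$ of length $l$ is the same thing as
a triple of linear maps
$$ \alpha\colon M_{pm}\lra R\,,\qquad \beta\colon M_{mn}\lra R\,,\qquad \pi\colon R\lra M_{pn} $$
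such that $\pi(\alpha(a)\beta(b))=ab$ for all $a$ and $b$. It follows that $\alpha$ and $\beta$
are injective and $\pi$ is surjective. So $D=\ker\pi$ has dimension at most $d$.

Let $A_j$ be the image under $\alpha$ of the space of matrices supported in columns $1,\ldots,j$.
Let $B_j$ be the image under $\beta$ of the space of matrices supported in rows $j,\ldots,m$. Then
$$ 0=A_0\sse A_1\sse\ldots\sse A_m\,,\qquad B_1\supseteq B_2\supseteq\ldots\supseteq B_m\,,$$
with $\dim A_j=jp$ and $\dim B_j=(m-j+1)n$. Clearly,
$$ A_iB_j\sse D\qquad\text{if } i<j\,. \eqno(2)$$
If $\alpha(a)\in A_j$ and $\beta(b)\in B_j$, then $ab$ is the $j$-th column of $a$ times the
$j$-th row of $b$. Applying $\pi$, we see that for every subspace $Y\sse A_j$
$$ \dim YB_j\geq n\cdot\dim\bigl(Y/(Y\cap A_{j-1})\bigr)\,. \eqno(3)$$

The next lemma provides elements of $R$ that are almost invertible.
\smallskip

\noindent{\bf Lemma 4.} {\em Let $1\leq k\leq m$. Let $S$ be either a subspace of $A_k$ of
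codimension at most $kp/10$, or a subspace of $B_{m-k+1}$ of codimension at most $kn/10$.
Then some element of $S$ has at most $d+np/10$ zero coordinates.}
\smallskip

{\em Proof.} We consider the first case, the second being symmetric. Let $L\sse K^p$ be the span
of all columns of the matrices in $\alpha^{-1}(S)$. Then $\dim S\leq k\dim L$, so that
$\dim L\geq9p/10$. The space $\pi(SB_1)$ consists of all $p\times n$ matrices with columns in $L$.
Hence $\dim SB_1\geq9np/10$, and therefore at least $9np/10$ coordinates do not vanish
identically on $S$. As $K$ is infinite, some element of $S$ is nonzero in all these coordinates.
\hfill $\square$ \medskip

\paragraph{3. Regular subspaces.}
Let $P,F,X$ be subspaces of $R$, and let $\rho>0$. We call $X$ {\em $(P,\rho)$-regular modulo $F$} if
$$ \dim\frac{PX+F}{PX'+F}\leq\rho\,\dim\frac{X}{X'}\qquad\text{for all subspaces } X'\sse X\,.$$
When $F=0$ we simply say {\em $(P,\rho)$-regular}.
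\smallskip

\noindent{\bf Lemma 5.} {\em Every subspace $Z\sse R$ contains a subspace $X$ which is
$(P,\rho)$-regular modulo $F$ and satisfies $\dim(Z/X)\leq\rho^{-1}\dim((PZ+F)/F)$.}
\smallskip

{\em Proof.} Choose $X\sse Z$ minimizing $\psi(X)=\dim((PX+F)/F)-\rho\dim X$. This function
takes only finitely many values. The inequalities $\psi(X)\leq\psi(X')$ for $X'\sse X$ express regularity.
The estimate for the codimension follows from $-\rho\dim X\leq\psi(X)\leq\psi(Z)$.
\hfill $\square$ \smallskip

For $F=G=0$ the following statement is the linear form of the lemma of Petridis.
\smallskip

\noindent{\bf Proposition 6.} {\em Let $X$ be $(P,\rho)$-regular modulo $F$. Then for all subspaces
$Q,G\sse R$
$$ \dim PQX\leq\dim QF+\dim PG+\rho\,\dim\frac{QX+G}{G}\,.$$}

{\em Proof.} Take a basis $q_1,\ldots,q_s$ of $Q$. For $0\leq t\leq s$ put
$$ G_t=G+q_1X+\ldots+q_tX\,,\qquad H_t=QF+PG_t\,.$$
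For $t\geq1$ let $X_t=\{x\in X\mid q_tx\in G_{t-1}\}$, so that $X/X_t\cong G_t/G_{t-1}$.

Multiplication by $q_t$ takes $PX+F$ into $H_t$. The induced map to $H_t/H_{t-1}$ is onto, because
$H_t=H_{t-1}+q_tPX$. It vanishes on $PX_t+F$, because $q_tPX_t\sse PG_{t-1}$ and $q_tF\sse QF$.
Therefore
$$ \dim\frac{H_t}{H_{t-1}}\leq\dim\frac{PX+F}{PX_t+F}\leq\rho\,\dim\frac{G_t}{G_{t-1}}\,.$$
Sum over $t$, and note that $H_0=QF+PG$ and $H_s\supseteq PQX$.
\hfill $\square$ \smallskip

We also have to replace a whole flag by a flag of regular subspaces, losing little in its
successive quotients.
\smallskip

\noindent{\bf Lemma 7.} {\em Let $Z\sse R$ be a subspace, let $\rho>0$, and let $1\leq t\leq m$.
There exist $(Z,\rho)$-regular subspaces $0=Y_0\sse Y_1\sse\ldots\sse Y_t$ with $Y_j\sse A_j$ such that
the nonnegative numbers $\delta_j=p-\dim(Y_j/(Y_j\cap A_{j-1}))$ satisfy
$$ \delta_1+\ldots+\delta_t\leq\rho^{-1}\dim ZA_t\,.$$
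Moreover, $\dim(A_j/Y_j)\leq\delta_1+\ldots+\delta_j$.}
\smallskip

{\em Proof.} Put $\fe(Y)=\dim ZY-\rho\dim Y$. Since $Z(Y+Y')=ZY+ZY'$ and
$Z(Y\cap Y')\sse ZY\cap ZY'$, we have
$$ \fe(Y+Y')+\fe(Y\cap Y')\leq\fe(Y)+\fe(Y')\,.$$
Let $\mu_j$ be the minimum of $\fe$ on the subspaces of $A_j$. Any subspace of $A_j$ at which it is
attained is $(Z,\rho)$-regular.

These subspaces can be chosen nested. Indeed, suppose $Y_{j-1}\sse A_{j-1}$ has
$\fe(Y_{j-1})=\mu_{j-1}$, and take $Y\sse A_j$ with $\fe(Y)=\mu_j$. Then
$\fe(Y\cap Y_{j-1})\geq\mu_{j-1}$, whence $\fe(Y+Y_{j-1})\leq\mu_j$. We put $Y_j=Y+Y_{j-1}$.

Now
$$ \mu_{j-1}\leq\fe(Y_j\cap A_{j-1})\leq\mu_j+\rho(p-\delta_j)\,.$$
We add these inequalities and use $\mu_0=0$ and $\mu_t\leq\fe(A_t)=\dim ZA_t-\rho tp$. This gives the
first claim. The second holds because $Y_{j-1}\sse Y_j\cap A_{j-1}$, so that
$\dim Y_j\geq\dim Y_{j-1}+p-\delta_j$.
\hfill $\square$ \medskip

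\paragraph{4. The proof of the main theorem for $m\geq3$.}
Put $k=\lfloor m/3\rfloor$ and $h=m-2k$. Considering the three residues of $m$ modulo $3$,
one checks that
$$ h\geq k\geq m/5\,,\qquad hk\geq m^2/9\,. \eqno(4)$$
We shall find an index $j$ among the $h$ middle indices $k+1,\ldots,m-k$ at which (3)
contradicts Proposition 6.

Let
$$ Z=B_{m-k+1}\,,\qquad \rho=\frac{10d}{kp}\,.$$
By (2), $\dim ZA_{m-k}\leq d$. Lemma 7 gives $(Z,\rho)$-regular subspaces
$Y_1\sse\ldots\sse Y_{m-k}$ with
$$ \delta_1+\ldots+\delta_{m-k}\leq d/\rho=kp/10\,. \eqno(5)$$
Apply Proposition 6 with $P=Z$, $X=Y_i$, $Q=B_j$, and $F=G=0$. Together with (2) it yields
$$ \dim ZY_iB_j\leq\rho\dim Y_iB_j\leq\rho d\qquad (i\leq m-k,\ \ i<j\leq m)\,. \eqno(6)$$
The codimension of $Y_k$ in $A_k$ is at most $kp/10$. Using Lemma 4, we fix $y\in Y_k$ with at most
$d+np/10$ zero coordinates.

For $k<j\leq m-k$ define
$$ e_j=\dim\frac{ZY_j}{ZY_{j-1}}\,,\qquad f_j=\dim\frac{yZB_j}{yZB_{j+1}}\,.$$
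Both sums over $j$ telescope, and by (2) and (6)
$$ \sum e_j\leq\dim ZY_{m-k}\leq d\,,\qquad \sum f_j\leq\dim ZY_kB_{k+1}\leq\rho d\,.$$
In view of (5), the sum of the nonnegative numbers $\rho\delta_j/d+e_j/d+f_j/(\rho d)$ over the
$h$ middle indices is at most $3$. So we can fix a middle index $j$ for which
$$ \delta_j\leq\frac{3d}{\rho h}\leq\frac{3p}{10}\,,\qquad e_j\leq\frac{3d}{h}\,,\qquad
f_j\leq\frac{3\rho d}{h}=\frac{30d^2}{hkp}\,. \eqno(7)$$

Put
$$ P=Y_j\,,\quad F=ZY_{j-1}\,,\quad Q=yB_j\,,\quad G=yZB_{j+1}\,,\quad \rho'=\frac{30d}{hkn}\,.$$
By Lemma 5, there is a subspace $X\sse Z$ which is $(P,\rho')$-regular modulo $F$ and has codimension
at most $e_j/\rho'\leq kn/10$. By Lemma 4, it contains an element $x$ with at most
$d+np/10$ zero coordinates.

We first estimate $\dim PQX$ from below. This space contains $xyY_jB_j$. By (3) and (7),
$\dim Y_jB_j\geq7np/10$. The kernel of multiplication by $xy$ on $R$ has dimension at most
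$2d+2np/10$. Hence
$$ \dim PQX\geq\frac{np}2-2d\,.$$

Now we estimate it from above. We have $QF=yZY_{j-1}B_j$ and $PG=yZY_jB_{j+1}$, so by (6) each of
these spaces has dimension at most $\rho d$. Also $G\sse QX+G\sse yZB_j$, so that
$\dim((QX+G)/G)\leq f_j$. Proposition 6 and (7) give
$$ \dim PQX\leq2\rho d+\rho'f_j\leq\frac{20d^2}{kp}+\frac{900d^3}{h^2k^2np}\,.$$

Comparing the two estimates and using (4) and then (1), we get
$$ \frac{np}2\leq2d+\frac{100d^2}{mp}+\frac{72900d^3}{m^4np}
\leq\Bigl(\frac1{30}+\frac1{36}+\frac{27}{80}\Bigr)np<\frac{2np}5\,.$$
This contradiction proves Theorem 1 for $m\geq3$.

\paragraph{5. The case $m=2$.}
In this section $K=\mC$. Let $U$ and $V$ be finite dimensional Hermitian spaces, $W\sse U\ot V$ a
subspace, and $\Pi$ the orthogonal projection onto $W$. The partial traces $\tr_V\Pi$ and
$\tr_U\Pi$ are positive semidefinite operators on $U$ and on $V$, respectively. We call $W$
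{\em $(\sigma,\tau)$-bounded} if $\tr_V\Pi\leq\sigma E$ and $\tr_U\Pi\leq\tau E$.
\smallskip

\noindent{\bf Lemma 8.} {\em Let $U,V$ be finite dimensional complex spaces, $W\sse U\ot V$, and
$s,t>0$. Suppose that
$$ \dim\bigl(W\cap(U'\ot V+U\ot V')\bigr)\leq s\dim U'+t\dim V' $$
for all subspaces $U'\sse U$ and $V'\sse V$. Then $W$ is $(3s,3t)$-bounded with respect to some
Hermitian inner products on $U$ and $V$.}
\smallskip

{\em Proof.} We may assume $W\ne0$. Fix auxiliary inner products. For positive definite operators
$g\leq E$ on $U$ and $h\leq E$ on $V$, let $\Gamma(g,h)$ be the Gram determinant of a fixed
basis of $W$ with respect to the form given by $g\ot h$. Put
$$ \Phi(g,h)=\ln\Gamma(g,h)-3s\ln\det g-3t\ln\det h\,.$$

We show that $\Phi$ attains its infimum. Take a minimizing sequence. Passing to a subsequence, we
may assume that orthonormal eigenbases of $g$ and $h$ converge to bases $(u_a)$ and $(v_b)$. Write the
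eigenvalues of a member of the sequence as $\exp(-\xi_a)$ and $\exp(-\eta_b)$, where
$\xi_a,\eta_b\geq0$. Give the pair $(a,b)$ the weight $\xi_a+\eta_b$. By the Cauchy--Binet formula,
$$ \Gamma(g,h)=\sum_S|\Delta_S|^2\exp(-w(S))\,.$$
Here $S$ runs over the sets of $\dim W$ pairs, $w(S)$ is the total weight of $S$, and $\Delta_S$ are the
Pl\"ucker coordinates of $W$ in the eigenbases. Call $S$ admissible if $\Delta_S\ne0$ in the limit
bases. There is $\varepsilon>0$ such that, from some point of the sequence on,
$|\Delta_S|^2\geq\varepsilon$ for all admissible $S$.

For a given member of the sequence, go through the pairs in order of increasing weight. Retain a pair if
the corresponding coordinate function on $W$, taken in the limit bases, is independent of those
retained before. The retained pairs form an admissible set $S$. For $\theta\geq0$, the number of its
pairs of weight greater than $\theta$ equals
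$$ \dim\bigl(W\cap{\rm span}\{u_a\ot v_b\mid\xi_a+\eta_b>\theta\}\bigr)\,.$$
By hypothesis this is at most $s\,|\{a\mid\xi_a>\theta/2\}|+t\,|\{b\mid\eta_b>\theta/2\}|$. Integrating
over $\theta$, we obtain $w(S)\leq2s\sum\xi_a+2t\sum\eta_b$. Consequently
$$ \Phi(g,h)\geq\ln\varepsilon+s\sum\xi_a+t\sum\eta_b\,.$$
So the $\xi_a$ and $\eta_b$ stay bounded, and a subsequence converges to a minimum point $(g,h)$.

Take $g$ and $h$ as the new inner products. Let $u\in U$ be a unit vector for $g$. For
$0\leq\lambda<1$ the form $g(x,x)-\lambda|g(x,u)|^2$ still belongs to the domain of $\Phi$.
The derivative of $\Phi$ along this path at $\lambda=0$ equals $3s-g((\tr_V\Pi)u,u)$, and it must be
nonnegative. Thus $\tr_V\Pi\leq3sE$. The inequality for $\tr_U\Pi$ is obtained in the same way.
\hfill $\square$ \smallskip

\noindent{\bf Proposition 9.} {\em Let $W\sse U\ot V$ be $(\sigma,\tau)$-bounded. Suppose that
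$u_i,u'_i\in U$ and $v_i,v'_i\in V$, $i=1,\ldots,l$, satisfy
$$ u_i\ot v_i\in W\,,\qquad u'_i\ot v_i+u_i\ot v'_i\in W\,. \eqno(8)$$
Then the span of all $u'_i\ot v_i$ has dimension at most $(1+6\sigma\tau)\dim W$.}
\smallskip

{\em Proof.} We work in $H=U\ot V\ot U\ot V$, with the factors numbered $1,2,3,4$. Let $\Pi_{ab}$ denote
$\Pi$ acting in the factors $a$ and $b$, and let $\tr_a$ be the trace over the factor $a$. Consider
two more orthogonal projections:
\begin{itemize}
\item $\Lambda$ acts in the factors $2,3,4$ and projects onto the span of all $v_i\ot u_i\ot v_i$;
\item $\Theta$ acts in the factors $1,3,4$ and projects onto the span of all $u_i\ot u_i\ot v_i$.
\end{itemize}
We have $\Lambda\leq\Pi_{32}$ and $\Lambda\leq\Pi_{34}$. By the first inequality, the operator
$\tr_2\Lambda$ on the factors $3,4$ has norm at most $\sigma$. By the second, its image lies in $W$.
Hence $\tr_2\Lambda\leq\sigma\Pi$. In the same way $\tr_1\Theta\leq\tau\Pi$.

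Let $P_1,P_2,P_3$ be the projections $\Lambda,\Theta,\Pi_{12}$, extended to $H$ by the identity in the
remaining factors. Let $H_1,H_2,H_3$ be their images. Then
\begin{align*}
\tr(P_1P_2)&=\tr\bigl((\tr_2\Lambda)(\tr_1\Theta)\bigr)\leq\sigma\tau\dim W\,,\\
\tr(P_1P_3)&=\tr\bigl(\Lambda\cdot\tr_1\Pi_{12}\bigr)\leq\tau\,\tr\,\Lambda\leq\sigma\tau\dim W\,,\\
\tr(P_2P_3)&=\tr\bigl(\Theta\cdot\tr_2\Pi_{12}\bigr)\leq\sigma\,\tr\,\Theta\leq\sigma\tau\dim W\,.
\end{align*}

Let $\Sigma\colon H_1\oplus H_2\oplus H_3\lra H$ be the summation map on the outer orthogonal sum.
The Hermitian operator $\Sigma^\ast\Sigma-E$ has zero diagonal blocks, and its block from $H_b$ to $H_a$,
$a\ne b$, is the restriction of $P_a$. On $\ker\Sigma$ it acts as $-1$. Therefore
$$ \dim\ker\Sigma\leq\tr\bigl((\Sigma^\ast\Sigma-E)^2\bigr)=\sum_{a\ne b}\tr(P_aP_b)
\leq6\sigma\tau\dim W\,.$$

The tensor $u'_i\ot v_i\ot u_i\ot v_i$ lies in $H_1$, the tensor $u_i\ot v'_i\ot u_i\ot v_i$
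lies in $H_2$, and by (8) their sum lies in $H_3$. So the former tensor is the first component of an
element of $\ker\Sigma$. It follows that all $u'_i\ot v_i\ot u_i\ot v_i$ together span a space of
dimension at most $6\sigma\tau\dim W$.

Apply to the factors $3,4$ a linear form that vanishes at none of the nonzero tensors $u_i\ot v_i$.
We see that the same bound holds for the span of those $u'_i\ot v_i$ for which $u_i\ot v_i\ne0$.
The remaining $u'_i\ot v_i$ lie in $W$. This is trivial if $v_i=0$, and follows from (8) if $u_i=0$.
\hfill $\square$ \smallskip

We return to the setting of Section 2, with $m=2$. Let $U=(\mC^p)^\ast$ and $V=(\mC^n)^\ast$.
Denote the columns of $a\in M_{p2}$ by $a_1,a_2$ and the rows of $b\in M_{2n}$ by $b_1,b_2$. Write the
$i$-th coordinates of $\alpha$ and $\beta$ as
$$ \alpha(a)_i=u_i(a_1)+u'_i(a_2)\,,\qquad \beta(b)_i=v_i(b_2)-v'_i(b_1)\,.$$
For a column $\xi$ and a row $\eta$, the identity $\pi(\alpha(a)\beta(b))=a_1b_1+a_2b_2$ shows that
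$\pi$ takes the vectors
$$ \bigl(u_i(\xi)v_i(\eta)\bigr)_i\,,\qquad
\bigl(u'_i(\xi)v_i(\eta)+u_i(\xi)v'_i(\eta)\bigr)_i\,,\qquad
\bigl(u'_i(\xi)v_i(\eta)\bigr)_i $$
to $0$, $0$, and $\xi\eta$, respectively. Recall that $\dim D\leq d$, and that row rank equals column
rank. Hence each of the two families of tensors in (8) spans a space of dimension at most $d$, whereas
the tensors $u'_i\ot v_i$ span all of $U\ot V$. So (8) holds for some $W$ with $\dim W\leq2d$.

Put $s=4d/p$ and $t=4d/n$. For subspaces $U_0\sse U$ and $V_0\sse V$ let $\overline W$ be the image of
$W$ in $(U/U_0)\ot(V/V_0)$. Choose $U_0$ and $V_0$ so as to minimize
$$ \dim\overline W+s\dim U_0+t\dim V_0\,.$$
The minimum is at most $2d$. So $(\dim U_0)/p+(\dim V_0)/n\leq1/2$, and $(U/U_0)\ot(V/V_0)$ has
dimension at least $np/2$.

Comparing $(U_0,V_0)$ with larger pairs of subspaces, we see that $\overline W$ satisfies the hypothesis
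of Lemma 8. We may therefore apply Proposition 9, with $\sigma=3s$ and $\tau=3t$, to $\overline W$ and the
images of our vectors. By (1) with $m=2$, this gives
$$ \frac{np}2\leq(1+54st)\cdot2d=2d+\frac{1728d^3}{np}
\leq\Bigl(\frac1{30}+\frac{16}{125}\Bigr)np\,,$$
which is false. This finishes the proof of Theorem 1.

\paragraph{6. Automorphisms of shortest algorithms.}
We now prove Theorem 3. The direct sum conjecture will not be needed. We use instead the known fact that
Strassen's algorithm \cite{Str}, applied to blocks of unequal sizes, saves exactly the smallest
block product; cf.\ \cite{DIS}, \cite{Sed}. Recall that a {\em restriction} of a tensor is its image under a
tensor product of three linear maps. Restriction does not increase the rank.
\smallskip

\noindent{\bf Lemma 10.} {\em Let $m_1\geq m_2\geq1$, $n_1\geq n_2\geq1$, and $p_1\geq p_2\geq1$. Then
$\la m_1+m_2,n_1+n_2,p_1+p_2\ra$ is a restriction of the direct sum of the seven tensors
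$\la m_i,n_j,p_k\ra$ with $(i,j,k)\ne(2,2,2)$.}
\smallskip

{\em Proof.} View the tensor as the trilinear form $\tr(XYZ)$. Cut each matrix into four blocks,
and pad these with zeros to the size of the block $(1,1)$. By Strassen's identity, $\tr(XYZ)$ is the sum
of the traces of the following products:
$$ \begin{array}{ll}
(X_{11}+X_{22})(Y_{11}+Y_{22})(Z_{11}+Z_{22})\,,\qquad & (1,1,1)\\
(X_{21}+X_{22})\,Y_{11}\,(Z_{12}-Z_{22})\,, & (2,1,1)\\
X_{11}\,(Y_{12}-Y_{22})(Z_{21}+Z_{22})\,, & (1,1,2)\\
X_{22}\,(Y_{21}-Y_{11})(Z_{11}+Z_{12})\,, & (2,2,1)\\
(X_{11}+X_{12})\,Y_{22}\,(Z_{21}-Z_{11})\,, & (1,2,2)\\
(X_{21}-X_{11})(Y_{11}+Y_{12})\,Z_{22}\,, & (2,1,2)\\
(X_{12}-X_{22})(Y_{21}+Y_{22})\,Z_{11}\,. & (1,2,1)
\end{array} $$
Because of the zero rows and columns, the trace in the line marked $(i,j,k)$ is a restriction
of $\la m_i,n_j,p_k\ra$.
\hfill $\square$ \smallskip

{\em Proof of Theorem 3.} Put $\cT=\la m,n,p\ra$. If $\cP$ splits, say along $m$, then the
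transformations $T(e_1+\lambda e_2,E,E)$, $\lambda\in\mC^\ast$, are distinct and fix all terms. So
$\Aut(\cP)$ is infinite.

It remains to show that $\cP$ splits if some nontrivial $T(a,b,c)$ fixes all its terms
$x_i\ot y_i\ot z_i$. We begin as in \cite{Bur}. The $x_i$ span $M_{mn}$ and are eigenvectors of
$x\mapsto axb^{-1}$. A tensor product of two invertible operators is diagonalizable only if both
operators are \cite[Lemma 6]{Bur}. So $a$ and $b$ are diagonalizable, and likewise $c$. We choose
bases in which they are diagonal.

Group the summands $e_{ij}\ot e_{jk}\ot e_{ki}$ of $\cT$ according to the eigenvalues $\lambda=a_{ii}$,
$\mu=b_{jj}$, $\nu=c_{kk}$. This writes $\cT$ as a sum of {\em blocks} $\cT_{\lambda\mu\nu}$, each of
which is a matrix multiplication tensor. Next group the terms of $\cP$ according to the eigenvalues
$(\sigma,\tau)$ of their first two factors. The terms in one group add up to the sum of those blocks for
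which $\lambda/\mu=\sigma$ and $\mu/\nu=\tau$. Two distinct such blocks differ in each of
$\lambda,\mu,\nu$, so this sum is direct. It follows that the outer direct sum $\cS$ of all the
blocks satisfies $\rk\cS\leq l$.

Suppose that none of $a,b,c$ is scalar. Select two eigenvalues of each, and apply Lemma 10 to the
eight resulting blocks. We obtain $\cS=\cS'\oplus\cS''$, where $\cS''$ is a single block and $\cT$ is a
restriction of $\cS'$.

We claim that $\rk\cS'<\rk\cS$. In a shortest decomposition of $\cS$, some first factor $x$ lies
outside the first space of $\cS'$. Project the first space of $\cS$ onto that of $\cS'$ along a
complement containing $x$. Project the other two spaces along the spaces of $\cS''$. This takes
$\cS$ to $\cS'$ and kills one term, which proves the claim. Thus $\rk\cT\leq\rk\cS'<l$, which is
impossible because $\cP$ is shortest.

So one of $a,b,c$ is scalar, but not all of them are. After a cyclic shift of the factors we may assume
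that $c$ is scalar and $a$ is not. Let $e_\lambda$ be the spectral projections of $a$. Each $z_i$ is an
eigenvector of $z\mapsto za^{-1}$, so $z_ie_\lambda=z_i$ for exactly one $\lambda$. The terms with a given
$\lambda$ add up to $\sum_{\mu,\nu}\cT_{\lambda\mu\nu}$, and this tensor lies in
$e_\lambda M_{mn}\ot M_{np}\ot M_{pm}$. In a shortest decomposition the tensors $y_i\ot z_i$ are linearly
independent. Hence $e_\lambda x_i=x_i$ for these terms. Taking one of the $e_\lambda$ as $e_1$, and the
sum of the others as $e_2$, we see that $\cP$ splits.
\hfill $\square$ \smallskip

A format has a split shortest decomposition exactly when its rank is the sum of the ranks of two
formats into which it can be cut. This cannot happen at a format that sets a record for the exponent
$$ \tau(m,n,p)=\frac{3\ln\rk\la m,n,p\ra}{\ln mnp}\,.$$

\noindent{\bf Corollary 11.} {\em Let $m,n,p\geq2$. Suppose that $\tau(m,n,p)$ cannot be lowered by
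decreasing one of the numbers $m,n,p$. Then for every shortest complex decomposition $\cP$ of
$\la m,n,p\ra$, of length $l$, the group $\Aut(\cP)$ embeds in $S_l\times S_3$.}
\smallskip

{\em Proof.} By Lemma 10, $\tau=\tau(m,n,p)<3$. Suppose that $\cP$ splits, and let $v_1,v_2$ be the
products of the three sizes for the two parts. Then $v_1+v_2=mnp$, and
$$ l\geq v_1^{\tau/3}+v_2^{\tau/3}>(v_1+v_2)^{\tau/3}=l\,.$$
So $\cP$ does not split, and Theorem 3 applies.
\hfill $\square$

\begin{thebibliography}{99}

\bibitem{BDWY} B.~Barak, Z.~Dvir, A.~Wigderson, A.~Yehudayoff, Fractional Sylvester--Gallai theorems.
Proc. Natl. Acad. Sci. USA 110 (2013), 19213--19219.

\bibitem{Bl1} M.~Bl\"aser, Lower bounds for the multiplicative complexity of matrix multiplication.
Comput. Complexity 8 (1999), 203--226.

\bibitem{Bl2} M.~Bl\"aser, On the complexity of the multiplication of matrices of small formats.
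J. Complexity 19 (2003), 43--60.

\bibitem{BD} R.W.~Brockett, D.~Dobkin, On the number of multiplications required for matrix
multiplication. SIAM J. Comput. 5 (1976), 624--628.

\bibitem{Bur} V.P.~Burichenko, On automorphism group of a possible short algorithm for multiplication
of $3\times3$ matrices. arXiv:2211.06485.

\bibitem{BurIso} V.P.~Burichenko, The isotropy group of the matrix multiplication tensor.
arXiv:2210.16565.

\bibitem{CHL} A.~Conner, A.~Harper, J.M.~Landsberg, New lower bounds for matrix multiplication and
$\det_3$. arXiv:1911.07981.

\bibitem{Cop} D.~Coppersmith, Rapid multiplication of rectangular matrices.
SIAM J. Comput. 11 (1982), 467--471.

\bibitem{DIS} C.-\'E.~Drevet, Md.N.~Islam, \'E.~Schost, Optimization techniques for small matrix
multiplication. Theoret. Comput. Sci. 412 (2011), 2219--2236.

\bibitem{FS} F.~Frick, M.~Superdock, Vertex numbers of simplicial complexes with free abelian
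fundamental group. arXiv:2109.11952.

\bibitem{deGroote} H.F.~de~Groote, On varieties of optimal algorithms for the computation of bilinear
mappings. I. Theoret. Comput. Sci. 7 (1978), 1--24.

\bibitem{KN} G.~Kempf, L.~Ness, The length of vectors in representation spaces.
Lecture Notes in Math. 732, Springer, 1979, 233--243.

\bibitem{Lan} J.M.~Landsberg, New lower bounds for the rank of matrix multiplication. arXiv:1206.1530.

\bibitem{LO} J.M.~Landsberg, G.~Ottaviani, New lower bounds for the border rank of matrix
multiplication. arXiv:1112.6007.

\bibitem{Lec} C.~Lecouvey, Pl\"unnecke and Kneser type theorems for dimension estimates.
Combinatorica 34 (2014), 331--358.

\bibitem{Pet} G.~Petridis, New proofs of Pl\"unnecke-type estimates for product sets in groups.
Combinatorica 32 (2012), 721--733.

\bibitem{Sed} A.~Sedoglavic, A non-commutative algorithm for multiplying $(7\times7)$ matrices using
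250 multiplications. arXiv:1712.07935.

\bibitem{Str} V.~Strassen, Gaussian elimination is not optimal. Numer. Math. 13 (1969), 354--356.

\bibitem{TPSR} A.~Tsyganov, U.~Parkina, S.~Samsonov, M.~Rakhuba, A lower bound for $\la3,2,m\ra$ matrix
multiplication. arXiv:2609.22054.

\bibitem{Yang} J.~Yang, New lower bounds on tensor rank of $(n,2,m)$ matrix multiplication with GPT-6.
arXiv:2609.14393.

\end{thebibliography}

\end{document}
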